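# Dimension-Free Kernel Tests of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

SplitKCI modifies the Kernel-based Conditional Independence (KCI) test of $A\perp\!\!\!\perp B\mid C$ by fitting each regression twice, on disjoint data. Its existing analysis credits the split with a better constant in a bias bound. We show that the gain is unbounded, and is governed by the dimension $r$ of $A$ and $B$. With $N$ observations and $d$ regression degrees of freedom, KCI can lose its level once $dr$ is of order $N$, even with unbiased regressions. We compute its limiting Type I error, and prove that no regression method trained on separate data avoids this threshold. SplitKCI with a held-out test set has no such threshold, because it never reads the diagonals of the response kernel matrices. We then introduce HollowKCI, which has the same property without any splitting. Under conditions that leave the dimension unrestricted, its $p$-value asymptotically equals that of an oracle which knows both conditional mean embeddings and tests on all $N$ points.

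## 1. Introduction

Conditional independence (CI) tests are increasingly applied to large objects. One may ask, for instance, whether two populations of neurons $A$ and $B$ covary once an animal's behaviour $C$ is accounted for. The KCI test (Zhang et al., 2011) appears well suited to this task. It regresses kernel features of $A$ and $B$ on $C$ and measures the covariance of the residuals, so the dimensions of $A$ and $B$ never appear in the algorithm.

In practice, KCI often rejects too frequently. Pogodin et al. (2024) proposed SplitKCI, which builds each residual kernel matrix from two regressions trained on disjoint halves of the data. Their bias bounds for KCI and SplitKCI have the same rate and differ in constants. Their experiments show a pattern that these bounds do not predict:

- With scalar $A$ and $B$, both tests hold level when trained and tested on the same points.
- With 100-dimensional $A$ and $B$, neither does.
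- With 100-dimensional $A$ and $B$ and a fresh test set as large as the training set, SplitKCI holds level and KCI does not.

We ask what the split buys, and whether the same benefit is available without splitting.

The answer lies in the diagonal of the kernel matrix. For $r$-dimensional noise, diagonal entries are about $\sqrt r$ times larger than the others. KCI discards the diagonal *after* regression, by which time the regression has spread it over the off-diagonal entries. It spreads in the same pattern for $A$ and for $B$, and the test mistakes this agreement for dependence. Held-out SplitKCI never uses the diagonal, while in-sample SplitKCI does.

Once this is seen, splitting becomes unnecessary. HollowKCI overwrites the diagonal *before* regression, choosing it so that the residual matrix has zero diagonal. This costs one linear solve per response, and every observation is used for both training and testing.

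**Testing terminology.** We write $\mathfrak H_0$ for $A\perp\!\!\!\perp B\mid C$. A test is *calibrated* if its Type I error tends to the nominal level $\alpha$. The distribution, the spaces and the kernels may all change with $N$. Our limits are therefore uniform over any class on which the assumptions hold uniformly.

Section 2 reviews related work, and Section 3 sets up the tests. Section 4 locates the failure of KCI. Section 5 defines HollowKCI, Section 6 gives level and power guarantees, and Section 7 concludes. Proofs are in Appendix A.

## 2. Related work

Every nontrivial CI test needs assumptions (Shah and Peters, 2020). For KCI and SplitKCI, Pogodin et al. (2024) prove wild bootstrap validity for a fixed distribution, with more than $n^2$ training points for $n$ test points. He et al. (2025) bound the effect of regression errors on the level. Uniform guarantees are given by Lundborg et al. (2022) and Bergen et al. (2026) for in-sample residuals, and by Miyazaki and Uematsu (2025) with cross-fitting. All three assume that the covariance of the residual products has bounded trace and operator norm bounded below, which bounds its effective rank. We remove this restriction, and show that it cannot simply be dropped for KCI.

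Without conditioning, the importance of diagonal terms in high dimension is well known (Chen and Qin, 2010; Székely and Rizzo, 2013; Zhu et al., 2020). They can be removed by U-centring (Székely and Rizzo, 2014), which gives the unbiased HSIC estimator (Song et al., 2012), or by splitting (Yata and Aoshima, 2016). A related bias occurs in residual-based tests for panel data (Baltagi et al., 2012). HollowKCI extends U-centring from the sample mean to regression.

The linear system that we solve is classical in variance estimation under heteroskedasticity (Hartley et al., 1969; Cattaneo et al., 2018). Chao et al. (2023) use it to obtain zero-diagonal matrices in instrumental variable regression. Our contribution is its application to response kernel matrices and ridge smoothers, and the resulting testing theory. For the oracle test we use a standard Gaussian comparison argument, as in Wang and Xu (2022) and Huang et al. (2023).

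## 3. Kernel-based measures of conditional dependence

We observe i.i.d. triples $(A_i,B_i,C_i)$, $i\le N$. The kernels $k_a,k_b,k_c$ have feature maps $\phi_a,\phi_b,\phi_c$ into separable Hilbert spaces, and $k_c(c,c)\le1$. For integrability, we assume that $\sup_c\mathbb E[\|\phi_a(A)\|^8+\|\phi_b(B)\|^8\mid C=c]$ is finite for each $N$.

The conditional mean embedding (CME) of $A$ is $\mu_{A|C}(c)=\mathbb E[\phi_a(A)\mid C=c]$, and similarly for $B$. Define

$$\xi=\phi_a(A)-\mu_{A|C}(C),\qquad \eta=\phi_b(B)-\mu_{B|C}(C),\qquad Z=\xi\otimes\phi_c(C)\otimes\eta .$$

The KCI operator is $\mathbb EZ$. With $Z'$ an independent copy and $\Gamma(c)=\mathbb E[\xi\otimes\eta\mid C=c]$, let

$$\theta=\|\mathbb EZ\|^2,\qquad \gamma=\mathbb E\|\Gamma(C)\|^2,\qquad \sigma^2=\mathbb E\langle Z,Z'\rangle^2=\|\mathbb E\,Z\otimes Z\|_{\rm HS}^2 .$$

Always $\theta\le\gamma$, and both vanish under $\mathfrak H_0$.

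### 3.1 The wild bootstrap test

Call a matrix *hollow* if it is symmetric with zero diagonal. Let $\Pi$ be the orthogonal projection onto hollow matrices, which symmetrises and then deletes the diagonal.

The first $n$ observations are the test points. Given hollow $n\times n$ matrices $\widehat K_A,\widehat K_B$ and signs $q\in\{\pm1\}^n$, set

$$U(q)=\sum_{i\ne j}q_iq_j\,k_c(C_i,C_j)\,(\widehat K_A)_{ij}(\widehat K_B)_{ij}. \tag{1}$$

Let $q^0=1_n$, and let $q^1,\dots,q^J$ be independent Rademacher vectors. The test rejects when

$$p=\frac{1+\#\{j\ge1:U(q^j)\ge U(q^0)\}}{J+1}\le\alpha .\tag{2}$$

We fix $J$ and $\alpha$, with $\alpha(J+1)\in\{1,\dots,J\}$. Adding terms with $i=j$ to (1) would not change $p$, so this is the wild bootstrap analysed by Pogodin et al. (2024). The *oracle* test uses $U^{\rm or}(q)=\sum_{i\ne j}q_iq_j\langle Z_i,Z_j\rangle$.

For independent standard normals $G_0,\dots,G_J$, let $\pi(\tau)$ be the probability that (2) rejects when applied to $(G_0+\tau,G_1,\dots,G_J)$. It increases strictly from $\pi(0)=\alpha$ to $\pi(\infty)=1$.

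Let $s_a=\sup_{c,c'}\mathbb E[\langle\xi,\xi'\rangle^8\mid C=c,C'=c']^{1/8}$, and define $s_b$ likewise. Note that $\sigma\le s_as_b$.

**Assumption 1 (Moments).** $\sigma>0$ and $s_as_b=O(\sigma)$.

This limits heavy tails and heteroskedasticity, but not effective rank. It holds for any fixed problem with $\sigma>0$. It also holds in the following family of nulls, uniformly in $r$ (Appendix A.4).

**Example 2 (Gaussian noise).** Let $A=f_a(C)+\epsilon_a$ and $B=f_b(C)+\epsilon_b$, where $C,\epsilon_a,\epsilon_b$ are independent and $\epsilon_a,\epsilon_b\sim\mathcal N(0,I_r)$. Let $\mathbb Ek_c(C,C')^2$ be bounded away from zero. The kernels $k_a=k_b$ are either linear, or equal to $\exp(-\|x-x'\|^2/(2r))$. In the second case we assume $r\ge41$ and $\|f_a(c)\|^2,\|f_b(c)\|^2\le r$.

The *cell model* is the special case in which $C$ is uniform on $d$ values and $k_c(c,c')=(1+\mathbb 1\{c=c'\})/2$.

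### 3.2 Residual kernel matrices

Let $K_A,K_B$ be the $N\times N$ kernel matrices, and let $R_0=[I_n\ \ 0]$. A linear smoother, such as kernel ridge regression, maps the $N$ responses to $n$ test residuals through a matrix $R_0-S$ that depends only on $C_1,\dots,C_N$. KCI and SplitKCI both use

$$\widehat K_A=\Pi(R_1K_AR_2^\top),\qquad R_k=R_0-S_k. \tag{3}$$

For KCI, $S_1=S_2$. For SplitKCI, $S_1$ and $S_2$ are trained on disjoint halves, and each residual matrix is symmetrised as in Appendix A.2 of Pogodin et al. (2024). *In-sample* tests have $n=N$. *Held-out* tests train on the last $m=N-n$ points.

**Definition 3 (Residual map).** A residual map has the form $\mathcal L(K)=\mathcal S(R_1KR_2^\top)$. Here $R_1,R_2\in\mathbb R^{n\times N}$, and $\mathcal S$ is a linear map into hollow matrices that does not increase the Frobenius norm. All three depend only on $C_1,\dots,C_N$. The map is *diagonal-blind* if it sends every diagonal matrix to zero.

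We take $\widehat K_A=\mathcal L_a(K_A)$ and $\widehat K_B=\mathcal L_b(K_B)$. Let $\mathcal L_0(K)=\Pi(R_0KR_0^\top)$ and $(M_a)_{ij}=\langle\mu_{A|C}(C_i),\mu_{A|C}(C_j)\rangle$. We measure the variance and bias of $\mathcal L_a$ by

$$v_a=\frac{\|\mathcal L_a-\mathcal L_0\|^2_{\rm HS}}{n^2},\qquad e_a=\max_{k=1,2}\frac{\|R_kM_aR_k^\top\|_F}{n\,s_a},$$

where the maps in $v_a$ are restricted to hollow matrices. Define $v_b,e_b$ likewise.

**Assumption 4 (Regressions).** $N=O(n)$, the matrices $R_k$ have operator norm $O_P(1)$, and

$$\varepsilon:=v_a+v_b+e_a+e_b+n\,e_ae_b\to0\quad\text{in probability}.$$

For the maps (3), the identity $R_0\otimes R_0-R_1\otimes R_2=S_1\otimes R_2+R_0\otimes S_2$ gives

$$\sqrt{v_a}\le n^{-1/2}\big(\|S_1\|_F\|R_2\|_{\rm op}+\|S_2\|_F\big). \tag{4}$$

The condition on $v_a$ thus asks for $o(n)$ degrees of freedom.

## 4. What the split buys

### 4.1 Bias from the diagonal

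Held-out SplitKCI is diagonal-blind. Indeed, $R_0,S_1,S_2$ are supported on disjoint sets of columns. For diagonal $D$, the matrix $R_1DR_2^\top=R_0DR_0^\top$ is therefore diagonal, and $\Pi$ removes it. The other three variants of (3) are generally not diagonal-blind, and the next result gives the cost.

**Theorem 5 (Limiting Type I error).** In Example 2, let $r\to\infty$ and $k_c\ge0$. Use one residual map $\mathcal L$ for both responses, satisfying Assumption 4 and $n(e_a^2+e_b^2)=o_P(1)$. Put

$$H=\mathcal L(I_N),\qquad h=\sum_{i\ne j}k_c(C_i,C_j)H_{ij}^2,\qquad \tau_N=\frac{\mathbb E\|\xi\|^2\,\mathbb E\|\eta\|^2}{\sqrt2\,\sigma}\cdot\frac hn\ \asymp\ \frac{rh}{n}.$$

If $\max_{i,j}H_{ij}^2\le o_P(1)\,h$ and $\tau_N\to\tau\in[0,\infty]$ in probability, then the Type I error tends to $\pi(\tau)$.

Consider the cell model with regression by cell means and $d\log N=o(N)$. For held-out tests, take $n\asymp m$. By Chernoff's bound, all cell counts in all parts of the sample are uniformly $1+o_P(1)$ times their means. Hence $e_a=e_b=0$ with probability tending to one, $\|S_k\|_{\rm op}=O_P(1)$, and $\|S_k\|_F^2=O_P(d)$. Assumption 4 follows from (4).

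The matrix $H=\Pi(R_1R_2^\top)$ is supported on the roughly $n^2/d$ pairs that share a cell. Up to factors $1+o_P(1)$, we obtain the following.

| Test | $H_{ij}$ within a cell | $h$ |
|---|---|---|
| KCI, in-sample | $-d/N$ | $d$ |
| KCI, held-out | $d/m$ | $dn^2/m^2$ |
| SplitKCI, in-sample | $-2d/N$ | $4d$ |
| SplitKCI, held-out | $0$ | $0$ |

The first three tests are calibrated if and only if $dr=o(N)$. Their Type I error tends to one when $dr/N\to\infty$. Used in-sample, the split makes the shift four times larger.

The effect does not need extreme dimensions. Take linear kernels with $r=100$, $d=20$, $N=1000$, $\alpha=0.05$ and large $J$. For in-sample KCI, the limiting formula gives $\tau\approx2.6$ and $\pi(\tau)\approx0.84$.

### 4.2 Better regressions do not repair KCI

One might hope to move the threshold with shrinkage or a nonlinear learner. For held-out KCI this is impossible.

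**Theorem 6 (Lower bound for every regression method).** Consider the cell model with linear kernels. Let $\hat f_a,\hat f_b$ be arbitrary, possibly randomised, estimators computed from $m$ training triples. Run KCI on the residuals of $n$ held-out points. If $d\log(2d)=o(\min(n,m))$, $\log(2d)=o(r)$ and $ndr/m^2\to\infty$, then

$$\sup_{f_a,f_b}\mathbb P(\text{reject})\to1 .$$

For $n\asymp m$, this matches the threshold attained by cell means.

## 5. HollowKCI

We now construct a diagonal-blind map with $n=N$. Let $R$ be the in-sample residual matrix of a symmetric smoother, with $0\preceq R\preceq I$. Least squares and kernel ridge regression both qualify. Write $\odot$ for the entrywise product.

**Definition 7 (HollowKCI).** For symmetric $K$, let

$$\mathcal U_R(K)=R\,(K-\operatorname{Diag}\delta)\,R,\qquad\text{where}\quad(R\odot R)\,\delta=\operatorname{diag}(RKR). \tag{5}$$

HollowKCI is the statistic (1) with $\widehat K_A=\mathcal U_{R_a}(K_A)$ and $\widehat K_B=\mathcal U_{R_b}(K_B)$, for two such matrices $R_a,R_b$.

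**Proposition 8.**

1. The system in (5) always has a solution, and $\mathcal U_R(K)$ does not depend on which solution is used.
2. $\mathcal U_R$ is a diagonal-blind residual map with $R_1=R_2=R^{1/2}$, and its variance term satisfies $v\le2\operatorname{tr}(I-R)/N$.
3. Under $\mathfrak H_0$, if $R_aM_a=0$ or $R_bM_b=0$, then $\mathbb E[U(q^0)\mid C_1,\dots,C_N]=0$ exactly.

No condition on leverages or homoskedasticity is needed. For $R=I-1_N1_N^\top/N$, the map $\mathcal U_R$ is U-centring. Part 3 is thus a conditional version of the unbiasedness of HSIC.

## 6. Statistical testing with SplitKCI and HollowKCI

### 6.1 Level and power

**Theorem 9 (Oracle equivalence in every dimension).** Let $\mathcal L_a,\mathcal L_b$ be diagonal-blind, and let Assumptions 1 and 4 hold.

1. Under $\mathfrak H_0$, the test is calibrated.
2. If $n\gamma=O(\sigma)$, then with probability tending to one, its $p$-value equals the oracle $p$-value computed with the same signs. If also $\|\operatorname{Cov}Z\|_{\rm op}=o(\sigma)$ and $n\theta/(\sqrt2\sigma)\to\tau$, its power tends to $\pi(\tau)$.
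3. If $n\theta/\sigma\to\infty$ and $\gamma=O(\theta)$, its power tends to one.

*Proof idea.* Treat pairs of observations as the data. The variables $\langle\xi_i,\xi_j\rangle$, $i<j$, are centred and uncorrelated, and a diagonal-blind map acts on them as a scalar smoother. Its errors can then be bounded through Hilbert–Schmidt norms of the residual covariances, which are on the scale of the null fluctuations. The traces of these covariances, which can be far larger, never appear. See Appendix A.2.

Part 2 covers the null and local alternatives. Part 3 includes every fixed alternative with $\theta>0$. For HollowKCI the oracle uses all $N$ points, so the shift $\tau$ is $N/n$ times that of SplitKCI with $n$ held-out points.

In the setting of Theorem 6, HollowKCI with cell means is calibrated for all $f_a,f_b$ and all $r$, provided only that $d=o(N)$.

### 6.2 Full test with kernel ridge regression

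Let $\psi$ be a regression feature map with $\|\psi(c)\|\le1$. On $l$ points, ridge regression with a free intercept minimises

$$\sum_i\big(y_i-a-\langle f,\psi(C_i)\rangle\big)^2+l\lambda\|f\|^2. \tag{6}$$

With $\Sigma_\psi=\mathbb E\,\psi(C)\otimes\psi(C)$, the effective dimension is $d_\lambda=\operatorname{tr}\Sigma_\psi(\Sigma_\psi+\lambda)^{-1}\le1/\lambda$.

**Corollary 10.** Suppose that $\mu_{A|C}(c)=\mu_a+F_a\psi(c)$ and $\mu_{B|C}(c)=\mu_b+F_b\psi(c)$, with $\|F_aF_a^*\|_{\rm HS}\le\rho s_a$ and $\|F_bF_b^*\|_{\rm HS}\le\rho s_b$. Let $0<\lambda\le1$ and $N\lambda^2\rho^2\to0$. Then Assumption 4 holds

1. for HollowKCI, if $d_\lambda=o(N)$;
2. for held-out SplitKCI with $n\asymp m$, if $N\lambda/\log N\to\infty$.

For bounded $\rho$, the choice $\lambda=N^{-2/3}$ works for both tests, with no eigenvalue decay assumption.

The quantity $\rho$ measures the strength of confounding, and it may grow with $r$. For linear kernels and order-one signal in every coordinate, $\rho$ is at most of order $\sqrt r$. If $d_\lambda=O(\log^D(1/\lambda))$, HollowKCI with $\lambda=1/(N\sqrt r)$ still covers all dimensions with $\log r=o(N^{1/D})$.

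The full HollowKCI test has three steps.

1. Compute the ridge residual matrices $R_a,R_b$ on all $N$ points.
2. Apply (5) to $K_A$ and $K_B$.
3. Compute the $p$-value (2).

Its cost is $O(N^3+JN^2)$, the same order as KCI.

## 7. Discussion

The split in SplitKCI, combined with a held-out test set, removes a constraint linking dimension and sample size that no choice of regression removes from held-out KCI. It does so by ignoring the diagonal. HollowKCI achieves this directly, with no split ratio to choose and no first-order loss of power against the alternatives of Theorem 9.

The table in Section 4.1 reproduces the experimental pattern described in the introduction. We have not run new experiments. Those of Pogodin et al. (2024) also involve tuned ridge regressions and an extra centring step, so the agreement is qualitative, and smoothing bias may contribute as well.

Our guarantees assume that the kernels and smoothers are chosen without looking at $A$ and $B$. Selection among a bounded number of smoother pairs that each satisfy Assumption 4 is harmless, since all of them match the same oracle. Fully adaptive smoothers remain open, as does calibration when the degrees of freedom are proportional to $N$.

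## Appendix A. Proofs

### A.1 The oracle test

**Lemma 11.** For any i.i.d. square-integrable Hilbert-valued $Z_i$, define $\theta,\sigma,U^{\rm or}$ as in Section 3. Then, for $j\ge1$,

$$\mathbb EU^{\rm or}(q^0)=n(n-1)\theta,\quad \operatorname{Var}U^{\rm or}(q^0)\le4n^3\theta\sigma+2n^2\sigma^2,\quad \mathbb EU^{\rm or}(q^j)^2\le2n^2\sigma^2 .$$

If $\theta>0$, the oracle test accepts with probability at most $c_J\,\sigma/(n\theta)$.

*Proof.* The variance bound follows from Hoeffding's formula for U-statistics and $\operatorname{Var}\langle Z,\mathbb EZ\rangle\le\theta\sigma$. The third bound follows from orthogonality of the products $q_iq_k$. For the last claim, apply Chebyshev's inequality at the threshold $n(n-1)\theta/2$. ∎

**Lemma 12.** Let Assumption 1 hold with $n\theta=O(\sigma)$, and put $T_j=U^{\rm or}(q^j)/(\sqrt2n\sigma)$.

1. $\mathbb P(|T_j-T_0|\le\delta_n)\to0$ for $j\ge1$ and every sequence $\delta_n\to0$.
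2. If $\theta=0$, the oracle test is calibrated.
3. If $\|\operatorname{Cov}Z\|_{\rm op}=o(\sigma)$ and $n\theta/(\sqrt2\sigma)\to\tau$, then $T$ converges in law to $(G_0+\tau,G_1,\dots,G_J)$.

*Proof.* Let $\widetilde T$ be computed from i.i.d. Gaussian elements $\widetilde Z_i$ with the mean and covariance of $Z$. Condition on the signs, and replace $Z_i$ by $\widetilde Z_i$ one index at a time. Write $\zeta_i$ for a variable of either type.

Cauchy–Schwarz gives $\|\langle Z,Z'\rangle\|_{L^4}\le s_as_b$. Also $\mathbb E\langle x,\widetilde Z\rangle^4\le3\mathbb E\langle x,Z\rangle^4$ for every $x$. Hence $\|\langle\zeta_i,\zeta_k\rangle\|_{L^4}\lesssim\sigma$ for $i\ne k$, and

$$\mathbb E\langle\zeta_i,\mathbb EZ\rangle^4\le\theta^2\|\mathbb E\zeta_i^{\otimes4}\|=\theta^2\big(\mathbb E\langle\zeta_i,\zeta_i'\rangle^4\big)^{1/2}\lesssim\theta^2\sigma^2 .$$

Each statistic is affine in $\zeta_i$, with linear part $\sqrt2\,q_i\langle\zeta_i,\sum_{k\ne i}q_k\zeta_k\rangle/(n\sigma)$. Centre the $\zeta_k$ and expand the fourth moment given $\zeta_i$. This shows that the linear part has $L^4$ norm

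$$\lesssim\frac{\sqrt n\,\sigma+n\sqrt{\theta\sigma}}{n\sigma}\lesssim n^{-1/2}.$$

The first two moments of $Z_i$ and $\widetilde Z_i$ agree. Taylor expansion therefore gives $\mathbb Ef(T)-\mathbb Ef(\widetilde T)=O(n^{-1/2})$ for every bounded $f$ with three bounded derivatives. Both vectors are tight by Lemma 11, so they have the same subsequential limits.

(1) Given the signs, $\widetilde T_j-\widetilde T_0$ is a Gaussian polynomial of degree two. Its variance is at least

$$\frac{\|\operatorname{Cov}Z\|_{\rm HS}^2}{n^2\sigma^2}\sum_{i\ne k}(q_i^jq_k^j-1)^2 .$$

This tends to 2 in probability, because $\|\operatorname{Cov}Z\|_{\rm HS}$ is within $\theta$ of $\sigma$. The inequality of Carbery and Wright (2001) states that $\mathbb P(|f|\le x\|f\|_{L^2})\le c\sqrt x$ for any Gaussian polynomial $f$ of degree at most two, with $c$ universal. It extends to countably many variables by $L^2$ approximation. Every subsequential limit therefore has $T_j\ne T_0$ almost surely, which implies the claim.

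(2) If $\theta=0$, multiplying the $\widetilde Z_i$ by a further independent Rademacher vector preserves their law, and it turns $q^0,\dots,q^J$ into i.i.d. vectors. Thus $\widetilde T$ is exchangeable. Each limit is exchangeable without ties, so the rank of $T_0$ is asymptotically uniform.

(3) For $w\in\mathbb R^{J+1}$, let $Q=\sum_jw_j\Pi(q^jq^{j\top})$. In probability, $\|Q\|_F^2/n^2\to\|w\|^2$ and $1^\top Q1/n^2\to w_0$. Expand $w^\top\widetilde T$ in the centred Gaussians. The constant part tends to $w_0\tau$. The linear part has variance $O(n\theta\|\operatorname{Cov}Z\|_{\rm op}/\sigma^2)=o(1)$. The quadratic part is a weighted sum of independent centred $\chi_1^2$ variables. Its variance tends to $\|w\|^2$, and its largest weight is $O(\|\operatorname{Cov}Z\|_{\rm op}/\sigma)=o(1)$. Lyapunov's theorem finishes the proof. ∎

### A.2 Oracle equivalence

Let $K_A^\circ=K_A-\operatorname{Diag}(\|\xi_i\|^2)$, and define $K_B^\circ$ likewise. Let $U^\circ$ be the statistic (1) computed from $\mathcal L_a(K_A^\circ)$ and $\mathcal L_b(K_B^\circ)$. Put $g=\sum_{i\le N}\|\Gamma(C_i)\|^2$. The following bound holds under both the null and the alternative.

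**Proposition 13.** Suppose that $N\le Ln$, that every $R_k$ has operator norm at most $L$, and that $\varepsilon\le1$. Then for every $q$,

$$\mathbb E\big[(U^\circ(q)-U^{\rm or}(q))^2\mid C_1,\dots,C_N\big]\le c_L\,\varepsilon\,n^2(s_as_b+g)^2 ,$$

where $c_L$ depends only on $L$.

*Proof.* Condition on the $C_i$, and rescale the features so that $s_a=s_b=1$. Constants in $\lesssim$ depend only on $L$.

*Moments.* Let $X,Y$ be the hollow matrices with entries $\langle\xi_i,\xi_j\rangle$ and $\langle\eta_i,\eta_j\rangle$. These entries have $L^4$ norm at most one. Put

$$V_i=\xi_i\otimes\eta_i,\quad\Gamma_i=\mathbb EV_i,\quad\bar V_i=V_i-\Gamma_i,\quad\Sigma_i=\mathbb E\,\xi_i\otimes\xi_i,\quad\Omega_i=\mathbb E\,V_i\otimes V_i .$$

Any random element satisfies $\|\mathbb E\,\zeta\otimes\zeta\|_{\rm HS}^2=\mathbb E\langle\zeta,\zeta'\rangle^2$. Hence $\Sigma_i$, $\Omega_i$ and $\mathbb E\,\eta_i\otimes\eta_i$ all have HS norm at most one.

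Call a term *degenerate in* $I$ if it depends only on the observations in $I$, and has mean zero in each of them when the others are fixed. Terms degenerate in different sets are orthogonal. So if a sum has boundedly many terms per set, its second moment is at most a constant times the sum of their second moments. We use this repeatedly.

*Decomposition.* Let $\boldsymbol\mu$ be the operator $x\mapsto(\langle\mu_{A|C}(C_i),x\rangle)_{i\le N}$, and let $\nu_k=R_k\boldsymbol\mu$. For $\nu\in\{\nu_1,\nu_2\}$,

$$\|\nu\|_{\rm op}^2\le\|\nu^*\nu\|_{\rm HS}\le ne_a,\qquad\mathbb E\|\nu\xi_i\|^2=\langle\nu^*\nu,\Sigma_i\rangle\le ne_a .$$

Expanding $\phi_a(A_i)=\mu_{A|C}(C_i)+\xi_i$ gives $\mathcal L_a(K_A^\circ)=P_0+P_1+P_2$, where:

- $P_0=\mathcal S(\nu_1\nu_2^*)$, so $\|P_0\|_F\le ne_a$ by Hölder's inequality for Schatten norms.
- $P_1$ is a sum of two terms. Each is the image of the matrix with columns $\nu\xi_1,\dots,\nu\xi_N$ under a linear map of norm at most $L$. We bound the two terms separately.
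- $P_2=\mathcal L_a(X)$, and $\|\mathcal L_a\|_{\rm op}\le L^2$.

Thus, for any fixed matrix $Q$,

$$\mathbb E\langle Q,P_s\rangle^2\lesssim(ne_a)^{2-s}\|Q\|_F^2,\qquad s=0,1,2. \tag{7}$$

In the rest of this proof, primes mark the corresponding objects for $B$. Let $\mathcal W$ denote entrywise multiplication by $q_iq_jk_c(C_i,C_j)$, which is a contraction. Then

$$U^\circ-U^{\rm or}=\sum_{(s,t)\ne(2,2)}\langle P_s,\mathcal WP_t'\rangle+\langle X,\mathcal DY\rangle,\qquad\mathcal D=\mathcal L_a^*\mathcal W\mathcal L_b-\mathcal L_0^*\mathcal W\mathcal L_0 .$$

On hollow matrices, $\|\mathcal D\|_{\rm HS}^2\lesssim n^2(v_a+v_b)$. We show that each term has second moment $\lesssim\varepsilon n^2(1+g)^2$.

*Terms with $s=0$ or $t=0$.* By (7) with $Q=\mathcal WP_0'$, the terms with $t=0$ have second moment $\lesssim(ne_b)^2(1+ne_a)^2\lesssim\varepsilon n^2$. The case $s=0$ is symmetric.

*The term $(1,1)$.* This has the form $\sum_{i,k}\langle\nu\xi_i,\Lambda_{ik}\nu'\eta_k\rangle$, where the block matrix $\Lambda$ has operator norm $\lesssim1$. The terms with $i\ne k$ are degenerate in $\{i,k\}$. They contribute

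$$\lesssim ne_b\sum_i\mathbb E\sum_k\|\Lambda_{ik}^\top\nu\xi_i\|^2\lesssim n^3e_ae_b .$$

The term with $i=k$ equals $\langle V_i,\nu^*\Lambda_{ii}\nu'\rangle$, and $\|\nu^*\Lambda_{ii}\nu'\|_{\rm HS}^2\lesssim n^2e_ae_b$. The sum of these terms has variance $\lesssim n^3e_ae_b$. By Cauchy–Schwarz, its squared mean is $\lesssim g\,n^3e_ae_b$.

*The terms $(2,1)$ and $(1,2)$.* By symmetry, consider the first. It has the form $\sum_I\sum_kX_I\langle u_{Ik},\eta_k\rangle$, where $I$ ranges over unordered pairs. For each $k$, boundedness of the maps involved gives $\sum_I\langle u_{Ik},x\rangle^2\lesssim\|\nu'x\|^2$ for all $x$. Equivalently,

$$\sum_Iu_{Ik}\otimes u_{Ik}\preceq c_L\,\nu'^*\nu' . \tag{8}$$

Terms with $k\notin I$ are degenerate in $I\cup\{k\}$, and contribute $\lesssim\sum_k\mathbb E\|\nu'\eta_k\|^2\lesssim n^2e_b$.

For $I=\{j,k\}$, write $u_{jk}$ for $u_{Ik}$. The term equals $\langle\bar V_k+\Gamma_k,\ \xi_j\otimes u_{jk}\rangle$. Its $\bar V_k$ part is degenerate in $\{j,k\}$. For fixed $k$, the second moments of these parts sum to at most

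$$\Big\langle\Omega_k,\sum_j\Sigma_j\otimes(u_{jk}\otimes u_{jk})\Big\rangle\le\Big(\sum_{j,l}\langle\Sigma_j,\Sigma_l\rangle\langle u_{jk},u_{lk}\rangle^2\Big)^{1/2}\le\Big\|\sum_ju_{jk}\otimes u_{jk}\Big\|_{\rm HS}\lesssim ne_b .$$

Summing over $k$ gives $\lesssim n^2e_b$. The $\Gamma_k$ parts add up to $\sum_j\langle\xi_j,\sum_k\Gamma_ku_{jk}\rangle$. By (8), this has second moment at most $N\sum_{k,j}\|\Gamma_ku_{jk}\|^2\lesssim g\,n^2e_b$.

*The last term.* Write it as $\sum_{I,I'}D_{II'}X_IY_{I'}$, where $\Delta^2:=\sum D_{II'}^2\lesssim\varepsilon n^2$. There are three cases.

- Disjoint pairs give terms degenerate in $I\cup I'$, which contribute $\lesssim\Delta^2$.
- If $I=\{i,j\}$ and $I'=\{i,k\}$ with $j\ne k$, then $X_IY_{I'}=\langle\bar V_i+\Gamma_i,\xi_j\otimes\eta_k\rangle$. The $\bar V_i$ parts are degenerate in $\{i,j,k\}$, and contribute $\lesssim\Delta^2$. After summation over $i$, the $\Gamma_i$ parts are degenerate in $\{j,k\}$. They contribute $\lesssim\sum_{j,k}\|\sum_iD_{\{i,j\}\{i,k\}}\Gamma_i\|^2\lesssim g\Delta^2$.
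- If $I=I'=\{i,j\}$, then $X_IY_I=\langle\bar V_i+\Gamma_i,\bar V_j+\Gamma_j\rangle$. In the same way, the parts with two, one and no centred factors contribute $\lesssim\Delta^2$, $g\Delta^2$ and $g^2\Delta^2$ respectively.

Adding the bounds and undoing the rescaling proves the proposition. ∎

*Proof of Theorem 9.* For diagonal-blind maps, $U=U^\circ$. Since $\mathbb Eg=N\gamma$, Proposition 13 and the conditional Chebyshev inequality give

$$U(q^j)-U^{\rm or}(q^j)=o_P(n\sigma+n^2\gamma),\qquad j=0,\dots,J .$$

If $n\gamma=O(\sigma)$, the error is $o_P(n\sigma)$. By Lemma 12(1), with probability tending to one it changes none of the comparisons in (2). Parts 1 and 2 then follow from Lemma 12(2) and 12(3).

In part 3 the error is $o_P(n^2\theta)$. Lemma 11 then gives $U(q^0)/(n^2\theta)\to1$ and $U(q^j)/(n^2\theta)\to0$ for $j\ge1$, in probability. ∎

### A.3 HollowKCI and kernel ridge regression

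*Proof of Proposition 8.* Work in the space of symmetric matrices with the Frobenius inner product. Let $\mathcal R(K)=R^{1/2}KR^{1/2}$, which is a self-adjoint contraction. Let $\mathcal P$ be the orthogonal projection onto $\{\mathcal R(D):D\text{ diagonal}\}$.

The system in (5) consists of the normal equations for minimising $\|\mathcal R(K-\operatorname{Diag}\delta)\|_F^2$. It is therefore solvable, and every solution gives

$$\mathcal U_R=\mathcal R(\mathrm{Id}-\mathcal P)\mathcal R .$$

For diagonal $D$, we have $(\mathrm{Id}-\mathcal P)\mathcal R(D)=0$, so $\mathcal U_R$ is diagonal-blind. Taking adjoints shows that the contraction $\mathcal R(\mathrm{Id}-\mathcal P)$ has hollow range. Preceded by symmetrisation, it serves as $\mathcal S$.

It also follows that $\mathcal U_R=\Pi\,\mathcal U_R\Pi$, and hence $0\preceq\mathcal U_R\preceq\Pi$. Let $x_1,\dots,x_N$ be the eigenvalues of $R$. Those of $\mathcal R^2$ are $x_ix_j$ for $i\le j$. Since $\operatorname{tr}(\mathrm{Id}-\Pi)=N\ge\operatorname{tr}(\mathcal{RPR})$,

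$$\|\Pi-\mathcal U_R\|_{\rm HS}^2\le\operatorname{tr}(\Pi-\mathcal U_R)\le\sum_{i\le j}(1-x_ix_j)\le\sum_{i\le j}(2-x_i-x_j)=(N+1)\operatorname{tr}(I-R).$$

This proves parts 1 and 2.

Under $\mathfrak H_0$, the mean of $K_A$ given all the $(B_i,C_i)$ is $M_a$ plus a diagonal matrix. If $R_aM_a=0$, then $\mathcal U_{R_a}$ annihilates both. The other case is symmetric, which proves part 3. ∎

*Proof of Corollary 10.* Let $\widehat\Sigma$ be the empirical version of $\Sigma_\psi$. The in-sample smoother of (6) has trace at most $1+\operatorname{tr}\widehat\Sigma(\widehat\Sigma+\lambda)^{-1}$. By concavity, the mean of this bound is at most $1+d_\lambda$, which is $o(N)$ in both parts.

(1) Proposition 8 gives $v_a=o_P(1)$. The minimum of (6) equals $y^\top Ry$. For $y=\boldsymbol\mu x$, the choice $a=\langle\mu_a,x\rangle$, $f=F_a^*x$ fits exactly. Hence $\boldsymbol\mu^*R\boldsymbol\mu\preceq N\lambda F_aF_a^*$, and so $e_a\le\lambda\rho$. The same holds for $B$.

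(2) Fix one training half, of size $l=m/2$. For $u=a+\langle f,\psi(\cdot)\rangle$, put $\|u\|_*^2=\sum_{\rm half}u(C_i)^2+l\lambda\|f\|^2$.

Let $\Sigma$ be the second moment operator of $(1,\psi(C))$, and let $\Sigma_l$ be its empirical version on $l$ points. We have $\lambda\le1\le\|\Sigma\|_{\rm op}$. The operator Bernstein inequality (Rudi et al., 2015, Proposition 8) gives, with probability at least $1-2\delta$,

$$\|(\Sigma+\lambda)^{-1/2}(\Sigma_l-\Sigma)(\Sigma+\lambda)^{-1/2}\|_{\rm op}\lesssim z+\sqrt z,\qquad z=\frac{\log(8/(\lambda\delta))}{l\lambda}.$$

Apply this to the half and to the test set, with $\delta=1/N$. With probability tending to one, $\Sigma_{\rm test}\preceq3(\Sigma_{\rm half}+\lambda)$. Since $a^2\le2l^{-1}\sum_{\rm half}u(C_i)^2+2\|f\|^2$, it follows that

$$\sum_{\rm test}u(C_i)^2\le(9n/l)\,\|u\|_*^2\qquad\text{for all }u. \tag{9}$$

The fit $\hat u$ to labels $y$ satisfies $\langle\hat u,u\rangle_*=\sum_{\rm half}y_iu(C_i)$ for all $u$. We draw three conclusions.

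- Taking $u=\hat u$ gives $\|\hat u\|_*\le\|y\|$. By (9), $\|S_k\|_{\rm op}^2\le9n/l$.
- As $y$ ranges over the coordinate vectors, the values $\|\hat u\|_*^2$ sum to the trace of the in-sample smoother. By (9), $\|S_k\|_F^2=o_P(N)$, and (4) gives $v_a=o_P(1)$.
- For noiseless labels $y_i=u(C_i)$, we have $\|u-\hat u\|_*^2=l\lambda\langle f,f-\hat f\rangle$, so $\|u-\hat u\|_*^2\le l\lambda\|f\|^2$. By (9), $\nu_k^*\nu_k\preceq9n\lambda F_aF_a^*$, and so $e_a\le9\lambda\rho$.

The same bounds hold for $B$. ∎

### A.4 Bias from the diagonal

We first verify that in Example 2, conditionally on any values of $C$ and $C'$,

$$\mathbb E\langle\xi,\xi'\rangle^2\asymp s_a^2,\qquad\mathbb E\|\xi\|^2=t\asymp\sqrt r\,s_a,\qquad\operatorname{Var}\|\xi\|^2\lesssim s_a^2,\qquad\|\operatorname{Cov}\xi\|_{\rm op}\lesssim s_a/\sqrt r, \tag{10}$$

where $t$ does not depend on $C$. For the linear kernel these are standard Gaussian moments, with $s_a\asymp\sqrt r$ and $t=r$.

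The Gaussian kernel $k=k_a(A,A')$ is $O(r^{-1/2})$-Lipschitz in $(\epsilon_a,\epsilon_a')$, and $\langle\xi,\xi'\rangle$ is its doubly centred version. Gaussian concentration gives $s_a\lesssim r^{-1/2}$. Gaussian integration by parts gives

$$\mathbb E[\langle\xi,\xi'\rangle\,\epsilon_a^\top\epsilon_a']=\mathbb E\big[k\,(1-\|A-A'\|^2/r^2)\big]\ge e^{-3}-1/r .$$

Here we used Jensen's inequality with $\mathbb E\|A-A'\|^2\le6r$, and the bound $k\|A-A'\|^2\le r$. By Cauchy–Schwarz, $\mathbb E\langle\xi,\xi'\rangle^2\gtrsim1/r$.

Next, $\|\xi\|^2$ is an $O(r^{-1/2})$-Lipschitz function of $\epsilon_a$, with mean $t=1-(1+2/r)^{-r/2}\asymp1$. Functions in the unit ball of the RKHS are $r^{-1/2}$-Lipschitz. The Gaussian Poincaré inequality now gives the last two bounds in (10).

By conditional independence, (10) implies $\sigma\asymp s_as_b$ and $\|\operatorname{Cov}Z\|_{\rm op}\lesssim\sigma/r$. In particular, Assumption 1 holds.

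*Proof of Theorem 5.* Condition on the $C_i$, and rescale so that $s_a=s_b=1$. Then $t_a=\mathbb E\|\xi\|^2$ and $t_b=\mathbb E\|\eta\|^2$ are of order $\sqrt r$, and $\sigma\asymp1$. Write

$$\mathcal L(K_A)=\mathcal L(K_A^\circ)+E_a+t_aH,\qquad E_a=\mathcal L\big(\operatorname{Diag}(\|\xi_i\|^2-t_a)\big),$$

and similarly for $B$. By (10), $\mathbb E\|E_a\|_F^2\lesssim n$. Since $0\le k_c\le1$, we also have $\|t_a\mathcal WH\|_F^2\le t_a^2h\lesssim n\tau_N$. By (7) and (10), for fixed $Q$,

$$\mathbb E\langle Q,\mathcal L(K_B^\circ)\rangle^2+\mathbb E\langle Q,E_b\rangle^2\lesssim(1+ne_b)^2\|Q\|_F^2=o_P(n)\,\|Q\|_F^2 .$$

The two responses are conditionally independent, so we may take $Q=\mathcal WE_a$ or $Q=t_a\mathcal WH$. We may also exchange the roles of $A$ and $B$. Together with Proposition 13, this gives

$$U(q)=U^{\rm or}(q)+t_at_b\sum_{i\ne j}q_iq_jk_c(C_i,C_j)H_{ij}^2+o_P\big(n\sqrt{1+\tau_N}\big).$$

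For $q=q^0$, the middle term equals $\sqrt2\,n\sigma\tau_N$. For Rademacher $q$ it is centred, with variance at most $2t_a^2t_b^2h\max H_{ij}^2=o_P(1)\,n^2\tau_N^2$. Lemma 12(3) with $\theta=0$ now gives the limit $\pi(\tau)$, including when $\tau=\infty$. ∎

### A.5 Lower bound

*Proof of Theorem 6.* Draw all $f_a(c),f_b(c)$ independently from $\mathcal N(0,I_r)$. It suffices to show that the rejection probability, averaged over this prior, tends to one.

Let $m_c$ be the number of training points in cell $c$. Put $u_c=f_a(c)-\hat f_a(c)$ and $w_c=f_b(c)-\hat f_b(c)$. Given the training data and the estimators' randomness, $u_c$ and $w_c$ are Gaussian with covariance $I_r/(1+m_c)$. Shifting a centred Gaussian cannot increase the mass of a centred ball. Hence

$$\mathbb P\Big(\|u_c\|^2\le\frac r{2(1+m_c)}\Big)\le\mathbb P(\chi_r^2\le r/2)\le e^{-r/16},$$

and likewise for $w_c$. Chernoff's bound gives $\mathbb P(m_c>2m/d)\le e^{-m/(3d)}$. By a union bound, with probability tending to one,

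$$\|u_c\|^2,\ \|w_c\|^2\ \ge\ \ell:=\frac{rd}{6m}\qquad\text{for all }c .$$

Now condition on $f_a,f_b,\hat f_a,\hat f_b$ in this event. KCI is the test of Lemma 11, applied to i.i.d. copies of

$$\widehat Z=(\epsilon_a+u_C)\otimes\phi_c(C)\otimes(\epsilon_b+w_C).$$

Dropping the constant part of $k_c$ in the first bound below, and using the triangle inequality in the second, we obtain

$$\hat\theta=\|\mathbb E\widehat Z\|^2\ge\frac1{2d^2}\sum_c\|u_c\|^2\|w_c\|^2,\qquad\hat\sigma=\|\mathbb E\,\widehat Z\otimes\widehat Z\|_{\rm HS}\le\frac1d\sum_c(\sqrt r+\|u_c\|^2)(\sqrt r+\|w_c\|^2).$$

Therefore

$$\frac{n\hat\theta}{\hat\sigma}\ge\frac n{2d}\Big(\frac\ell{\ell+\sqrt r}\Big)^2\ge\frac18\min\Big(\frac nd,\ \frac{ndr}{36m^2}\Big)\to\infty .$$

Lemma 11 completes the proof. ∎
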